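# How many eigenvalues of a Gaussian-divisible Wigner matrix are positive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $\mathcal N_+$ of positive eigenvalues of an $N\times N$ real symmetric matrix with zero diagonal. Its off-diagonal entries are i.i.d., each the sum of a bounded symmetric variable and a Gaussian of arbitrarily small positive variance. For $c$ in a neighbourhood of $1/2$, we prove that $\mathcal N_+=\lfloor cN\rfloor$ has probability $\exp[-N^2\Phi_0(c)+o(N^2)]$. The neighbourhood depends on the law of the entries, but the explicit function $\Phi_0$ does not. The neighbourhood exhausts $(0,1)$ as the bounded part tends to zero, whereas for random signs with weak noise the formula fails near $c=1$. The proof rests on a Coulomb gas formula, accurate up to $e^{o(N^2)}$, for the joint eigenvalue density of the same matrix with a Gaussian diagonal. This formula holds for every spectrum close to the semicircle in distribution and in extent, including spectra with gaps and hard walls. It also gives the exact exponential rate for a small macroscopic interval around the origin to contain no eigenvalue.

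## I. Introduction

Typical fluctuations of the eigenvalues of a large random matrix depend very little on the law of its entries. Much less is known about fluctuations that displace a finite fraction of the spectrum. For Gaussian matrices the eigenvalues form a Coulomb gas, and such questions reduce to electrostatics [1, 2]. By this route Majumdar, Nadal, Scardicchio and Vivo [3] found that the index $\mathcal N_+$ of the Gaussian orthogonal ensemble (GOE) obeys
$$\operatorname{Prob}(\mathcal N_+=cN)\approx e^{-N^2\Phi(c)},\qquad \Phi(\tfrac12+\delta)\sim\frac{\pi^2\delta^2}{2\log(1/\delta)}\quad(\delta\to0^+).\tag{1}$$
For $1/2<c<1$ their optimal density has two disconnected components and diverges at the origin. They also computed the probability of a macroscopic gap.

The index matters because it counts the stable directions at a stationary point of a random landscape [4]. In that application Gaussian entries are only a convenience. How much of (1) survives without them?

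For independent non-Gaussian entries there is no explicit joint eigenvalue density. Concentration inequalities give bounds of order $N^2$ in the exponent, but not the rate [5]. Upper tail bounds with the sharp Gaussian constant are known for displacements of $O(\log N)$ level spacings [6]. Exact rates are known at lower speeds, for the spectral measure when the entries have heavier than Gaussian tails [7] and for the largest eigenvalue [8]. A formal large deviation principle for sub-Gaussian entries is the subject of the recent preprint [9].

We answer the question for off-diagonal entries distributed as
$$x=\xi+\sqrt\tau\,g,\qquad \tau>0,\qquad \mathbb Ex^2=1,\tag{2}$$
where $\xi$ is bounded and symmetric and $g$ is an independent standard Gaussian. A random sign blurred by arbitrarily weak noise is an example. Let $X$ be symmetric with independent entries, of law (2) above the diagonal and $N(0,2)$ on it. Put $H=X/\sqrt N$, and let $H^\circ$ be $H$ with its diagonal erased.

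Let $s$ follow the semicircle law $\sigma$ on $[-2,2]$. For $a\ge0$ set
$$c(a)=\frac12+\frac a2\,\mathbb E\frac1{\sqrt{a^2+4s^2}},\qquad \ell(a)=\frac a8\int_0^\pi\sqrt{16+a^2\sin^2\vartheta}\,d\vartheta,\tag{3}$$
with $c(0)=1/2$. The function $c(a)$ increases from $1/2$ to $1$. Define
$$\Phi_0(c(a))=\int_0^a\ell(u)\,c'(u)\,du,\qquad \Phi_0(1-c)=\Phi_0(c).\tag{4}$$

**Theorem 1 (index).** *Let $k_N$ be integers with $k_N/N\to c$, and consider the relation*
$$\lim_{N\to\infty}\frac1{N^2}\log\operatorname{Prob}\big(\mathcal N_+(H^\circ)=k_N\big)=-\Phi_0(c).\tag{5}$$

*(a) For every law (2) there is $c_0>0$ such that (5) holds for $|c-\frac12|\le c_0$.*

*(b) For every $c_1\in(\frac12,1)$, it holds for all $c\in[1-c_1,c_1]$ if $\|\xi\|_\infty$ is small enough.*

*(c) For every $c<1$ close enough to $1$, it fails when $\xi=\pm\sqrt{1-\tau}$ and $\tau$ is small enough.*

Thus a rate function at speed $N^2$ is exactly universal on an interval, and some restriction on the interval is necessary. The function $\Phi_0$ is the zero-trace counterpart of $\Phi$ and has the same leading singularity at $1/2$.

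The reason is that the Coulomb gas itself survives. Let $\mathcal P(\lambda)$ be the joint density of the eigenvalues of $H$. Let $L_\lambda$ be their empirical measure and $v$ its variance. Write $\mathcal U_\delta$ for the set of probability measures on $[-2-\delta,2+\delta]$ whose Wasserstein distance $W_2$ from $\sigma$ is at most $\delta$. Define
$$J(v)=\sup_\beta\big[\beta v-\log\mathbb Ee^{\beta x^2}\big],\qquad J_G(v)=\tfrac12(v-1-\log v).$$

**Theorem 2 (joint density).** *The formula*
$$\mathcal P(\lambda)=\mathcal P_{\rm GOE}(\lambda)\exp\Big[\frac{N^2}2\big(J_G(v)-J(v)\big)+o(N^2)\Big]\tag{6}$$
*holds uniformly in each of the following ranges:*

*(a) $L_\lambda\in\mathcal U_\delta$, for every law (2), with $\delta>0$ depending on the law;*

*(b) $\lambda\in[-R,R]^N$ and $v\ge1/R$, for every $R$, if $\|\xi\|_\infty$ is small enough depending on $R$.*

In these ranges the law of the entries is felt only through the variance of the spectrum. It was noticed in [3] that the second moment of the optimal density does not depend on $c$, which reflects the scale invariance of the index. When the trace vanishes, the optimal variance is therefore $1$, and the correction in (6) disappears. A gap of prescribed width is not scale invariant, and there the correction remains.

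**Theorem 3 (gap).** *For every law (2) and all sufficiently small $w>0$, the probability that $H$ has no eigenvalue in $[-w,w]$ is $\exp[-N^2\Psi(w)+o(N^2)]$, where*
$$\Psi(w)=\min_{v>w^2}\Big[\frac12J(v)-\frac14\log\Big(1-\frac{w^2}v\Big)\Big].\tag{7}$$

The closest antecedent of (6) known to us is the argument of Cugliandolo, Kurchan, Parisi and Ritort [10] that Ising and spherical matrix models agree at high temperature. Our Proposition 3 is a rigorous statement of that kind. Such an argument cannot by itself reach the index: weak smooth potentials produce connected spectra, while the optimal spectrum is disconnected for every $c\ne1/2$. The main step is the passage from smooth spectra to arbitrary ones. It uses the Gaussian component, whose role in universality goes back to Johansson [11].

Section II proves Theorem 2 and controls spectra with outliers. Section III treats the index and Section IV the gap. Section V summarizes the results and their limits.

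## II. The joint density of the eigenvalues

### A. Setting and notation

Give the symmetric matrices the norm $|X|^2=\frac12\operatorname{Tr}X^2$. The orthonormal coordinates $x_e$ are $X_{ij}$ for $i<j$ and $X_{ii}/\sqrt2$. The GOE law $\gamma$ is then standard Gaussian, and $W$ denotes a sample from it.

Let $\lambda(X)$ be the increasing vector of eigenvalues of $X/\sqrt N$, and put $\|y\|^2=(2N)^{-1}\sum y_j^2$ on $\mathbb R^N$. For a compactly supported measure $\nu$ with vector of $N$ quantiles $q$, the function
$$d_\nu(X)=N\|\lambda(X)-q\|$$
is 1-Lipschitz. We write $X\simeq\nu$ if $d_\nu(X)=o(N)$, in probability when $X$ is random.

Let $\mathcal C_K$ be the class of densities $p$ of laws (2) with $|\xi|\le K$ and $\tau\ge1/K$. For these,
$$-\log p(x)=\frac{x^2}{2\tau}+u(x),\tag{8}$$
where $u$ is even and each of its derivatives is bounded in terms of $K$. With $p_G$ the standard Gaussian density, define
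$$F_{p,\theta}(X)=e^{\theta\sum_iX_{ii}^2}\prod_{i<j}\frac{p}{p_G}(X_{ij}).$$
A bar denotes the average over orthogonal conjugations of $X$. Then
$$\mathcal P(\lambda)=\mathcal P_{\rm GOE}(\lambda)\,\bar F_{p,0}(\sqrt N\operatorname{diag}\lambda).\tag{9}$$
Two properties of $F=F_{p,\theta}$ pass to its average:
$$|\nabla\log\bar F(X)|\le C(N+|X|),\qquad \log\bar F(X)+C|X|^2\ \text{ is convex}.\tag{10}$$
In particular, $\bar F$ is constant up to $e^{o(N^2)}$ on matrices $X\simeq\nu$.

The Ornstein–Uhlenbeck semigroup is $P_tF(X)=\mathbb EF(e^{-t}X+b_tW)$, where $b_t^2=1-e^{-2t}$. It is self-adjoint in $L^2(\gamma)$ and commutes with the bar. If $X\simeq\mu$, then $e^{-t}X+b_tW\simeq\mu_t$, the free convolution of $\mu$ dilated by $e^{-t}$ with $\sigma$ dilated by $b_t$ [12]. The Gaussian component of (2) lets us run this flow backwards. If $e^{2t}(1-\tau)<1$ and $\theta$ is small, then
$$F_{p,\theta}=e^{O(N)}P_tF_{p',\theta'},\tag{11}$$
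where $p'$ is the law (2) with bounded part $e^t\xi$, and $\theta'\to0$ as $\theta\to0$.

We also recall the Gaussian energy [1, 12]:
$$\varphi(x,y)=\frac{x^2+y^2}8-\frac12\log|x-y|-\frac38,\qquad I(\mu)=\iint\varphi\,d\mu\,d\mu .$$
The functional $I$ is convex and vanishes only at $\sigma$. For bounded $\|\lambda\|$,
$$\mathcal P_{\rm GOE}(\lambda)=\exp\Big[-\sum_{i\ne j}\varphi(\lambda_i,\lambda_j)+o(N^2)\Big].\tag{12}$$
If $\mu$ has mean $m$ and variance $v$, define $S$ and $I_p$ by
$$I=S+\tfrac12J_G(v)+\tfrac14m^2,\qquad I_p=S+\tfrac12J(v)+\tfrac14m^2.\tag{13}$$
The functional $S(\mu)$ is invariant under dilations.

Suppose $\rho$ is a compactly supported density with finite entropy and energy. Apply the law of large numbers in (12) to i.i.d. samples from $\rho$. This gives:

**(L)** The GOE assigns probability at least $e^{-N^2I(\rho)-o(N^2)}$ to a set of spectra contained in $\operatorname{supp}\rho$ on which $L_\lambda\to\rho$.

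### B. Two properties of weakly coupled entries

Consider a probability density proportional to $e^{-\mathcal W}$, where
$$\mathcal W=\sum_eU_e(x_e)-\mathcal F(X).$$
Each $U_e$ is of the form (8) for the class $\mathcal C_K$, possibly with $u$ replaced by zero.

**Lemma 1.** *There are $\varepsilon_0,C>0$, depending only on $K$, such that if $\|\nabla^2\mathcal F\|\le\varepsilon_0$, this measure is a $C$-Lipschitz image of $\gamma$.*

*Proof.* We first use Helffer's argument [13]. Each one-coordinate conditional potential is a uniformly convex function plus a Lipschitz one. Mollifying the latter on a large fixed scale exhibits a bounded perturbation of a uniformly convex potential. The conditional spectral gaps therefore have a common lower bound $g_0>0$.

Let $\mathcal L=\Delta-\nabla\mathcal W\cdot\nabla$. Bochner's identity and the one-coordinate gaps give
$$\mathbb E(\mathcal Lf)^2\ge\sum_e\mathbb E\big[(\partial_e^2f)^2+\mathcal W_{ee}(\partial_ef)^2\big]+\sum_{e\ne e'}\mathbb E\,\mathcal W_{ee'}\partial_ef\,\partial_{e'}f\ge(g_0-2\varepsilon_0)\mathbb E|\nabla f|^2 .$$
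Thus the covariance is bounded. The same bound holds after adding $s|X|^2/2$, $s\ge0$, and any linear function to $\mathcal W$. For large $s$, the Brascamp–Lieb inequality improves it to $1/(s-C)$.

Let $\varrho$ be the density relative to $\gamma$, and put $s=e^{-2t}/b_t^2$. Then $\nabla^2\log P_t\varrho=s(s+1)\operatorname{Cov}-s$, with the covariance taken in one of these tilted measures. Hence $\nabla^2\log P_t\varrho\le Ce^{-2t}$. The Kim–Milman heat flow map from $\gamma$ to $\varrho\gamma$ is $\exp(\int_0^\infty h)$-Lipschitz whenever $\nabla^2\log P_t\varrho\le h(t)$ for all $t$ [14]. ∎

These measures thus satisfy Poincaré inequalities in $L^2$ and $L^4$, and Gaussian concentration. We use concentration in the following form.

**(C)** If $D\ge0$ is 1-Lipschitz and $D=o(N)$ with probability at least $e^{-o(N^2)}$, then $\mathbb Ee^{\varepsilon D^2}=e^{o(N^2)}$ for $0\le\varepsilon\le\varepsilon(K)$. For $\gamma$ one may take $\varepsilon=1/4$.

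**Lemma 2.** *Assume in addition that*
$$\mathcal F=N\operatorname{Tr}h(X/\sqrt N)+z\sum_{i<j}X_{ij}^2,$$
*where $h$ is smooth with bounded derivatives of order two and higher. Suppose all diagonal sites share one potential, as do all off-diagonal sites other than $e_0=(1,2)$. If $U_{e_0}$ is quadratic, every limit law of $X_{12}$ is a centered Gaussian with variance in $[1/C,C]$.*

*Proof.* We combine the Helffer–Sjöstrand representation with Stein's method, in the spirit of [15]. Let $A_t$ and $B_t$ be the gradient and Hessian of $e^{t\mathcal L}x_{e_0}$. They satisfy
$$\partial_tA=\mathcal LA-\mathcal W''A,\qquad \partial_tB=\mathcal LB-\mathcal W''B-B\mathcal W''-\mathcal W'''[A],\qquad B_0=0.$$
Since $\mathcal W''$ is bounded, $|A_t|\le e^{Ct}$. Write $\|\cdot\|_4$ for the Schatten norm of order four. The Feynman–Kac formula and stationarity give
$$n(t):=(\mathbb E\|B_t\|_4^4)^{1/4}\le e^{Ct}\int_0^t(\mathbb E\|\mathcal W'''[A_s]\|_4^4)^{1/4}\,ds.\tag{14}$$

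In an eigenbasis of $X$,
$$\mathcal F'''(A,Y,Z)=N^{-1/2}\sum_{ijk}c_{ijk}A_{ij}(Y_{jk}Z_{ki}+Z_{jk}Y_{ki}),$$
where the $c_{ijk}$ are second divided differences of $h'$ and hence bounded. The operator $\mathcal F'''[A]$ thus has operator norm $O(N^{-1/2}|A|)$ and Hilbert–Schmidt norm $O(|A|)$. Its Schatten norm is $O(N^{-1/4}|A|)$.

The rest of $\mathcal W'''[A]$ is diagonal. Its Schatten norm is at most $C(\sum_e'A_e^4)^{1/4}$, where the sum runs over off-diagonal $e\ne e_0$. Each such $e$ has at least $N-2$ images under permutations fixing $1$ and $2$. By symmetry, $\sum'(\mathbb EA_{s,e})^4\le Ce^{Cs}/N$. The $L^4$ Poincaré inequality gives
$$\sum\nolimits'\mathbb E(A_{s,e}-\mathbb EA_{s,e})^4\le C\sum_e\mathbb E|\nabla A_{s,e}|^4\le C\,n(s)^4.$$
Gronwall's lemma in (14) now yields $n(t)\le C_tN^{-1/4}$. Consequently $\operatorname{Var}A_{t,e_0}\to0$ for each $t$.

Conjugation by diagonal signs shows that $\mathbb Ex_{e_0}=0$. For smooth Lipschitz $\psi$,
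$$\mathbb E\,x_{e_0}\psi(x_{e_0})=\int_0^\infty\mathbb E\big[\psi'(x_{e_0})A_{t,e_0}\big]\,dt.$$
The spectral gap gives $\mathbb E|A_t|^2\le e^{-t/C}$, so we may replace $A_{t,e_0}$ by its mean at a cost $o(1)$. The result is Stein's characterization of a Gaussian. The variance bounds follow from the Poincaré and Cramér–Rao inequalities. ∎

### C. Smooth spectra

Call $\nu$ *$\varepsilon$-regular* if it is the equilibrium measure of
$$d\gamma_V\propto e^{-\frac N2\operatorname{Tr}V(X/\sqrt N)}\,dX$$
for a smooth $V$ with $|V'(0)|+\|V''-1\|_\infty\le\varepsilon$ and $V''=1$ outside a compact set. Under such a convex potential, $\max_j|\lambda_j-q_j|\to0$ in probability [12].

**Proposition 3.** *There is $\varepsilon_1=\varepsilon_1(K)>0$ with the following property. Let $p\in\mathcal C_K$ and $|\theta|\le\varepsilon_1$. Let $\nu$ be $\varepsilon_1$-regular, with mean $0$ and variance $1$. Then, for $0\le\varepsilon\le\varepsilon_1$,*
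$$\int F_{p,\theta}\,e^{\varepsilon d_\nu^2}\,d\gamma_V=e^{o(N^2)},\qquad \bar F_{p,\theta}(X)=e^{o(N^2)}\quad\text{for }X\simeq\nu.\tag{15}$$

*Proof.* We take $\varepsilon_1$ much smaller than $\varepsilon_0$ and than the constant in (C). For $0\le s\le1$, let $p_s$ be the law (2) with bounded part $s\xi$. Let $h$ be $x$, $x^2$ or a smooth compactly supported function. For $z$ in a small disc $|z|\le r$, put
$$f(s,z)=\frac1{N^2}\log\int F_{p_s,0}\exp\Big[z_1\sum_{i<j}(X_{ij}^2-1)+z_2N^2\!\int h\,d(L_{\lambda(X)}-\nu)\Big]d\gamma_V .$$
Lemma 1 applies to the corresponding Gibbs measure, and integration by parts gives $\mathbb E|X|^2=O(N^2)$. Therefore
$$|\nabla_zf|\le C,\qquad 0\le\nabla_z^2f\le C.$$

Remove the factor $e^{-u(X_{12})}$ from the Gibbs measure, apply Lemma 2, and restore the factor. Along subsequences, the law of $X_{12}$ tends to $p_s^\beta\propto p_s(x)e^{\beta x^2}$, where $1/(2\tau_s)-\beta$ stays in a compact subset of $(0,\infty)$. The tails are uniformly sub-Gaussian, so moments converge too. Thus
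$$2\partial_sf=\int(\partial_s\log p_s)\,p_s^\beta+o(1),\qquad 2\partial_{z_1}f=\int(x^2-1)\,p_s^\beta+o(1).$$
The mass and second moment of $p_s$ do not depend on $s$, so the first integral is $O(\beta^2)$. The second has modulus at least $|\beta|/C$. Uniformly in $(s,z)$, we obtain
$$|\partial_sf|\le C|\nabla_zf|^2+o(1).\tag{16}$$

At $(s,z)=(0,0)$, both $f$ and $\nabla_zf$ are $o(1)$. Suppose the same is true at $(s_0,0)$. Convexity gives $f(s_0,\cdot)\ge-o(1)$. By (16), $f$ is nondecreasing up to $o(1)$ along $\dot z=C\nabla_zf$, a flow of bounded speed. Hence $f(s,z)\ge-o(1)$ for $|z|\le r/2$ and $s_0\le s\le s_0+r/C'$.

On this time interval the Hessian bound implies $|\nabla_zf(s,0)|^2\le Cf(s,0)+o(1)$. Gronwall's lemma in (16) shows that $f(s,0)$ and $\nabla_zf(s,0)$ remain $o(1)$. Finitely many such steps reach $s=1$.

It follows that $F_{p,0}\gamma_V$ has mass $e^{o(N^2)}$. After normalization, the vanishing of $\partial_{z_2}f$ for every $h$ and concentration show that $X\simeq\nu$. The choice $h=x$ gives $\mathbb EX_{ii}=o(\sqrt N)$, and hence $\sum X_{ii}^2=o(N^2)$. The first part of (15) now follows from (C).

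For the second part, both $\gamma_V$ and $F_{p,\theta}\gamma_V$ give mass $e^{o(N^2)}$ to a set $\{d_\nu=o(N)\}$. On that set $\bar F_{p,\theta}$ is constant to the same accuracy. ∎

### D. Smoothing by free convolution

**Lemma 4.** *Fix $\varepsilon>0$. In either of the following cases, $\mu_{t'}$ is $\varepsilon$-regular for all $t'\ge t$, and its quantiles are uniformly within $\varepsilon$ of those of $\sigma$:*

*(a) $t>0$ is given, and $\mu\in\mathcal U_\delta$ with $\delta=\delta(t,\varepsilon)$ small;*

*(b) $\mu$ has mean $0$, variance $1$ and support in $[-R,R]$, and $t\ge t(R,\varepsilon)$.*

*Proof.* Let $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$. In case (a), $G_\mu(u+1/u)$ is close to $u$ on any prescribed compact subset of the unit disc. The $R$-transform $R_\mu(w)$ is therefore close to $w$ on such sets. In case (b), $R_\mu(w)=w+O_R(w^2)$ on a disc depending only on $R$.

By additivity of $R$-transforms, the inverse of $G=G_{\mu_{t'}}$ is
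$$Z(w)=\frac1w+w+E(w),\qquad E(w)=e^{-t'}\big[R_\mu(e^{-t'}w)-e^{-t'}w\big].$$
In both cases $E$ is analytic, and as small as we wish, on a fixed disc of radius greater than one.

Let $w,w'$ be the roots of $w^2-sw+Q$, with $s$ in a thin ellipse around $[-2,2]$ and $Q$ near $1$. Dividing $Z(w)=Z(w')$ by $w-w'$ gives
$$\frac1Q=1+\frac{E(w)-E(w')}{w-w'}.$$
The last term is symmetric in the roots, hence analytic in $(s,Q)$, and it is small. This determines $Q$ as an analytic function of $s$. The common value $z=\frac12[Z(w)+Z(w')]$ is then analytic in $s$ and close to $s$. Inverting on a smaller ellipse gives analytic functions $s(z)\approx z$ and $Q(z)\approx1$, real on the real axis.

Outside a still smaller ellipse, Rouché's theorem identifies $G(z)$ with the unique solution of $Z(w)=z$ in a disc of radius less than one. So $\mu_{t'}$ has no mass there, and $G^2-sG+Q=0$ between the two ellipses. This identity continues analytically up to the real axis.

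The density of $\mu_{t'}$ is therefore $\sqrt{(4Q-s^2)_+}/2\pi$. Its support is an interval close to $[-2,2]$, on which $2\operatorname{Re}G=s$. Take $V'=s$ near this interval and extend it smoothly. Since $V$ is convex, this stationarity equation characterizes its equilibrium measure. ∎

### E. From smooth to arbitrary spectra: proof of (6)

**Proposition 5.** *Let $\mu$ have mean $0$ and variance $1$. Then*
$$\log\bar F_{p,\theta}(X)=o(N^2)\quad\text{for }X\simeq\mu,\qquad \log\bar F_{p,\theta}(X)\le2C_1d_\mu(X)^2+o(N^2)\quad\text{for all }X,\tag{17}$$
*in either of the following cases:*

*(a) $p\in\mathcal C_K$, $\mu\in\mathcal U_\delta$ and $|\theta|\le\delta$, with $\delta$ and $C_1$ depending only on $K$;*

*(b) $\operatorname{supp}\mu\subset[-R,R]$, $C_1>0$ is prescribed, and $\|\xi\|_\infty$ and $|\theta|$ are small enough depending on $R$ and $C_1$.*

*Proof.* We use two times $t,T$, fixed at the end. By (11), ignoring factors $e^{O(N)}$,
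$$F_{p,\theta}=P_tF_1,\qquad F_1=P_TF_0,$$
where $F_0,F_1$ are of the same type as $F_{p,\theta}$, in a class $\mathcal C_{K'}$. Put $\varepsilon_1=\varepsilon_1(K')$. Assume that their diagonal parameters are at most $\varepsilon_1$ in modulus, and that $\nu=\mu_t$ and $\nu'=\mu_{t+T}$ are $\varepsilon_1/4$-regular.

Let $V$ be the potential of $\nu$, and set $\mathcal G=P_T(d\gamma_V/d\gamma)$. The Hessian formula in the proof of Lemma 1, with the Brascamp–Lieb and Cramér–Rao bounds, gives
$$\|\nabla^2\log\mathcal G\|\le\varepsilon_1/2.$$
So Lemma 1 applies to $F_0\mathcal G\gamma$. The mass of this measure is $\int F_1\,d\gamma_V=e^{o(N^2)}$. The probability $\mathcal G\gamma$ is concentrated on $Y\simeq\nu'$, where $\bar F_0=e^{o(N^2)}$ by (15). Hence (C) gives
$$\int F_0\,\mathcal G\,e^{\varepsilon_1d_{\nu'}^2}\,d\gamma=e^{o(N^2)}.\tag{18}$$

Let $e^{k(X,Y)}$ be the kernel of $P_T$ relative to $\gamma$, averaged over conjugations of $X$. It depends only on the two spectra. By Mehler's formula, the logarithm of the unaveraged kernel has Hessian at least $-c_T$, where $c_T=(e^T-1)^{-1}$. The same is then true of $k$, jointly in $(X,Y)$.

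Let $X_*$ and $Y_*$ be the diagonal matrices whose spectra $\lambda(\cdot)$ are the quantiles of $\nu$ and $\nu'$. Write $\mathfrak e$ for errors $o(1)(N^2+|X|^2+|Y|^2)$. We claim that
$$k(X_*,Y)\le\log\mathcal G(Y)+\mathfrak e,\qquad k(X,Y_*)\le\log\mathcal G(Y_*)+\mathfrak e.\tag{19}$$
Both $k$ and $\log\mathcal G$ have gradients of linear growth, as in (10). For the first inequality, restrict $\mathcal G(Y)=\int e^{k(X,Y)}d\gamma_V(X)$ to $X\simeq\nu$. For the second, choose a set $\{d_{\nu'}=o(N)\}$ of $\mathcal G\gamma$-probability at least $1/2$. The $\gamma$-integral of $e^{k(X,\cdot)}$ over this set is at most $1$, and comparing the two integrals proves the claim.

Convexity extends (19) to all pairs. Take $X,Y$ diagonal and ordered. For $0<\alpha\le1/2$,
$$(X,Y)=(1-\alpha)\Big(X_*,\,Y_*+\frac{Y-Y_*}{1-\alpha}\Big)+\alpha\Big(X_*+\frac{X-X_*}\alpha,\,Y_*\Big).$$
Use the Hessian bound on $k$, then (19), then the Hessian bound on $\log\mathcal G$. The result is
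$$k(X,Y)\le\log\mathcal G(Y)+\Big(c_T+\frac{\varepsilon_1}2\Big)\alpha\,d_{\nu'}(Y)^2+\frac{c_T}{2\alpha}\,d_\nu(X)^2+\mathfrak e.$$
Choose $\alpha$ so that $(c_T+\varepsilon_1/2)\alpha\le\varepsilon_1/2$. Exponentiating, integrating against $F_0\gamma$ and using (18), we find
$$\log\bar F_1(X)\le C_1d_\nu(X)^2+o(N^2)\qquad\text{for any }C_1\ge c_T/\alpha.\tag{20}$$
It is essential that $C_1$ does not depend on $t$.

Now $\bar F_{p,\theta}(X)=\mathbb E\bar F_1(e^{-t}X+b_tW)$. Also
$$d_\nu(e^{-t}X+b_tW)\le d_\mu(X)+D(W),$$
where $D$ is $b_t$-Lipschitz and $o(N)$ in probability. If $2C_1b_t^2\le1/4$, then (20) and (C) prove the upper bounds in (17). The lower bound follows by restricting the expectation to $e^{-t}X+b_tW\simeq\nu$ and using (15).

In case (a), take $T$ so small that the backward flow stays in $\mathcal C_{2K}$ up to time $2T$. This fixes $\alpha$ and $C_1$. Next choose $t\le T$ small, and finally $\delta$ from Lemma 4.

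In case (b), we may assume $C_1\le1/8$. Take $K'=2$ and $\alpha=1/2$. Choose $T$ large, then $t$ from Lemma 4, and finally $\|\xi\|_\infty$ and $|\theta|$ small. ∎

*Proof of Theorem 2.* By compactness, it suffices to treat sequences with $L_\lambda\to\mu$. Let $m,v$ be the mean and variance of $\mu$, and put $\tilde X=(X-m\sqrt N\,\mathbb 1)/\sqrt v$.

The law proportional to $p(x)e^{J'(v)x^2}$ has variance $v$. Rescaled to variance one, it is again a law $\tilde p$ of type (2). With $\theta=\frac v2[J'(v)-J_G'(v)]$, direct substitution gives
$$\log F_{p,0}(X)=\log F_{\tilde p,\theta}(\tilde X)+\binom N2\big(J_G(v)-J(v)\big)-\theta\big(\operatorname{Tr}\tilde X^2-N(N-1)\big).\tag{21}$$
In case (a), $\tilde p\in\mathcal C_{2K}$ and $\theta=O(v-1)$. In case (b), both $\theta$ and the bounded part of $\tilde p$ tend to zero with $\|\xi\|_\infty$, uniformly in the stated range of $v$. The last term of (21) is $o(N^2)$. Equations (9) and (17) now give (6). ∎

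We may also apply (17) with a slightly larger $\theta$. Markov's inequality then shows that, in the ranges of Theorem 2,
$$\frac1N\sum_i(H_{ii}-m)^2\to0\quad\text{in probability, conditionally on }\lambda.\tag{22}$$

### F. Outliers

Theorem 2 excludes eigenvalues far from $[-2,2]$, but the events in Theorems 1 and 3 do not. In the GOE, an eigenvalue at $|x|\ge2$ costs $N\zeta(x)$, where
$$\zeta(x)=2\int\varphi(x,y)\,d\sigma(y)=\frac12\int_2^{|x|}\sqrt{u^2-4}\,du .$$
We show that a fixed fraction of this cost remains, on top of the exact cost of the bulk. For $u\ge0$ and $\varrho\ge1$ we shall use
$$\zeta(2+u)\ge\max\big(\tfrac23u^{3/2},\tfrac14u^2\big),\qquad \zeta(2+\varrho u)\le\varrho^2\zeta(2+u).\tag{23}$$
For a set $\mathcal O$ of indices, write $\langle f\rangle_{\mathcal O}=N^{-1}\sum_{j\in\mathcal O}f_j$.

**Lemma 6.** *In case (a) of Proposition 5, after decreasing $\delta$, there is $\omega>0$ with the following property. Let $y\in[-2-\delta,2+\delta]^N$ be ordered, with $L_y\to\mu$. Let $\lambda$ be ordered, with $\|\lambda\|$ bounded. Suppose $\lambda=y$ outside a set $\mathcal O$ of at most $\delta N$ indices, on which $2\le|y_j|\le|\lambda_j|$ and the signs agree. Then*
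$$N^{-2}\log\bar F_{p,\theta}(\sqrt N\operatorname{diag}\lambda)\le(1-\omega)\langle\zeta(\lambda)\rangle_{\mathcal O}+o(1).$$

*Proof.* Keep the notation of the preceding proof. Let $q$ be the quantile vector of $\nu$, and put $r(x)=N^{-2}\log\bar F_1(\sqrt N\operatorname{diag}x)$. We choose small constants in the order $\omega,\delta_1,t,\delta$. The symbol $\eta$ denotes quantities that tend to zero with $\delta$ once the others are fixed.

Let $\mathcal J=\{j:|\lambda_j|>2+\delta_1\}$. Set $u_j=\lambda_j-2\operatorname{sgn}\lambda_j$ on $\mathcal J$, and $u_j=0$ elsewhere.

*Step 1: a bulk at its quantiles.* Translate the typical ordered spectra of $\gamma_V$ by $\varrho u$, where $1\le\varrho\le2$. Since $u$ is nondecreasing, this preserves order and volume, and decreases no Vandermonde factor. Keep only the gain between $\mathcal J$ and its complement, and the loss in the potential. By Lemma 4, these differ from their semicircle values by at most $N\eta(1+u_j^2)$ per displaced eigenvalue, in the direction needed. The translated set thus has probability at least
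$$\exp\big[-N^2\langle\zeta(2+\varrho|u|)+\eta(1+u^2)\rangle_{\mathcal J}-o(N^2)\big].$$
Restricting the integral (15) to it gives
$$r(q+\varrho u)\le\langle\zeta(2+\varrho|u|)+\eta(1+u^2)\rangle_{\mathcal J}-\varepsilon_1\|\varrho u\|^2+o(1).$$
Equation (20) also gives $r(q+\varrho u)\le C_1\|\varrho u\|^2+o(1)$. Average the two bounds, with weight $5\omega=\varepsilon_1/(\varepsilon_1+C_1)$ on the second. Since $|u_j|\ge\delta_1$ on $\mathcal J$,
$$r(q+\varrho u)\le(1-4\omega)\langle\zeta(2+\varrho|u|)\rangle_{\mathcal J}+o(1).\tag{24}$$

*Step 2: an arbitrary vector.* Write $x=q+u+e$ as the convex combination of $q+u/(1-\alpha')$ and $q+e/\alpha'$ with weights $1-\alpha'$ and $\alpha'$. Apply (10), then (24) and (20). By (23), a small $\alpha'$ depending only on $K$ gives
$$r(x)\le(1-3\omega)\langle\zeta(\lambda)\rangle_{\mathcal J}+C_2\|x-q-u\|^2+o(1),\qquad C_2=C_2(K).\tag{25}$$

*Step 3: the remaining Gaussian noise.* Take $x=\lambda(e^{-t}\sqrt N\operatorname{diag}\lambda+b_tW)$, and define
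$$D=\big\|\lambda(e^{-t}\sqrt N\operatorname{diag}y+b_tW)-q\big\|+b_t\big\|(|\lambda(W)|-3)_+\big\|.$$
The variable $ND$ is $2b_t$-Lipschitz and $o(N)$ in probability. We claim that
$$\|x-q-u\|^2\le CD^2+C\sqrt{\delta_1}\,\langle\zeta(\lambda)\rangle_{\mathcal O\setminus\mathcal J}+C(t+\eta)\langle\lambda^2\rangle_{\mathcal J}.\tag{26}$$

Put $n=|\mathcal J|$. Mirsky's inequality bounds $\sum_{\mathcal J}(x_j-e^{-t}\lambda_j)^2$ by the sum of the $n$ largest squared singular values of $b_tW/\sqrt N$. Moreover $|e^{-t}\lambda_j-q_j-u_j|\le t|\lambda_j|+\eta$ on $\mathcal J$. This accounts for the indices in $\mathcal J$.

For the others, define $x'$ like $x$, with $\lambda_j$ replaced by $y_j$ on $\mathcal J$. The Hoffman–Wielandt inequality and (23) bound $\|x'-q\|^2$ by the first two terms of (26). Let $n_\pm$ count the positive and negative $\lambda_j$ on $\mathcal J$. Interlacing gives $x'_{j-n_-}\le x_j\le x'_{j+n_+}$ for $j\notin\mathcal J$. Finally, $\sum_j(q_{j+n_\pm}-q_j)^2\le\eta n$ by Lemma 4. This proves (26).

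Choose $\delta_1$ so that $CC_2\sqrt{\delta_1}\le1/2$. Then choose $t$ and $\delta$ so that $C_2$ times the last term of (26) is at most $\omega\langle\zeta(\lambda)\rangle_{\mathcal J}$. For small $t$, (C) gives $\mathbb Ee^{CC_2N^2D^2}=e^{o(N^2)}$. Inserting (25) into $\bar F_{p,\theta}=P_t\bar F_1$ finishes the proof. ∎

Consider a sequence of spectra with bounded $\|\lambda\|$, and a threshold $R\ge2$. Put $\mathcal O=\{j:|\lambda_j|>R\}$. Along a subsequence, define
$$\kappa=\lim\frac{|\mathcal O|}N,\qquad \Gamma=\lim\langle\lambda^2\rangle_{\mathcal O},\qquad \mathcal E=\lim\frac{-\log\mathcal P(\lambda)}{N^2}.$$
Let $\rho$ be the limiting normalized distribution of the remaining eigenvalues. Note that $\kappa\le\Gamma/R^2$.

**Lemma 7.** *(a) For every law (2), there are $R\in(2,3)$ and $c'>0$ such that, for all sufficiently small $\delta_0$, the condition $W_2(L_\lambda,\sigma)\le\delta_0$ implies*
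$$\mathcal E\ge\min\{I_p(\rho)+c'\Gamma,\ c'/4\}.$$

*(b) Suppose $\|\lambda\|\le L$ and $\mathcal E\le L$. If $R$ is large enough, and then $\|\xi\|_\infty$ small enough, then $\mathcal E\ge I_p(\rho)+\Gamma/10$. The variance of $\rho$ is bounded below in terms of $L$ alone.*

*Proof.* (a) Take $R=2+\delta/2$, with $\delta$ from Lemma 6, and let $\mathcal Z=\lim\langle\zeta(\lambda)\rangle_{\mathcal O}$. Here $\eta$ denotes quantities tending to zero with $\delta_0$.

Split the sum (12) according to membership in $\mathcal O$. The kernel $\varphi$ is bounded below. Truncating the logarithm at small distances shows that
$$2\int\varphi(x,y)\,d\rho(y)\ge\zeta(x)-\eta x^2\qquad(|x|\ge2),$$
and likewise with the finite-$N$ bulk measure in place of $\rho$. By lower semicontinuity,
$$\liminf\frac{-\log\mathcal P_{\rm GOE}(\lambda)}{N^2}\ge(1-\kappa)^2I(\rho)+\mathcal Z-\eta\Gamma .$$

Now clip the spectrum at $\pm R$, and use its limiting mean and variance in (21). For small $\delta_0$, Lemma 6 applies to the standardized vectors. Standardization changes $\mathcal Z$ by at most $\eta\Gamma$, and the last term of (21) is at most $N^2(\eta\Gamma+o(1))$. The clipped variance is $v(\rho)+O(\kappa)$, and $J'-J_G'$ vanishes at $1$. Hence
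$$\mathcal E\ge(1-\kappa)^2I(\rho)+\tfrac12(J-J_G)(v(\rho))+\omega\mathcal Z-\eta\Gamma .$$
Choose $c'$, independently of $\delta_0$, so that $\omega\zeta(x)\ge3c'x^2$ for $|x|\ge R$. The two alternatives follow according as $I(\rho)\le c'$ or $I(\rho)>c'$.

(b) We have $\log(p/p_G)(x)\le-\frac12\log\tau+\|\xi\|_\infty|x|/\tau$, so the GOE exponent is at most $L+1$. For large $R$, we have $2\varphi(x,y)\ge x^2/5$ if $|y|\le R<|x|$, and $\varphi\ge0$ if both points are outliers. The GOE exponent is therefore at least
$$(1-\kappa)^2I(\rho)+(1-\kappa)\Gamma/5.$$
This bounds $I(\rho)$, and hence $1/v(\rho)$, in terms of $L$. For large $R$, the expression is then at least $I(\rho)+\Gamma/8$.

Apply (21) and (17), again with the clipped spectrum as base. They bound $N^{-2}\log\bar F_{p,0}$ by $\frac12(J_G-J)(v(\rho))+\varepsilon\Gamma+o(1)$, where $\varepsilon\to0$ with $\|\xi\|_\infty$. ∎

## III. The probability distribution of the index

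### A. The optimal density and derivation of $\Phi_0(c)$

For $a>0$, let $\rho_a$ be the spectral measure of $\begin{pmatrix}0&s\\ s&-a\end{pmatrix}$ at the first basis vector, averaged over semicircular $s$. It has mean $0$ and variance $1$, and gives mass $c(a)$ to the positive axis. Its Cauchy transform is
$$G(z)=\mathbb E\frac{z+a}{z(z+a)-s^2}=\frac{z+a}2\Big(1-\sqrt{1-\frac4{z(z+a)}}\Big).$$
Thus
$$\rho_a(x)=\frac{|x+a|}{2\pi}\sqrt{\frac4{x(x+a)}-1},\qquad 0<x(x+a)\le4.\tag{27}$$
This density has a gap $(-a,0)$ and an inverse square root divergence at $0^+$.

Consider the effective potential $(x+a)^2/4-\int\log|x-y|\,d\rho_a(y)$. Its derivative, $(x+a)/2-\operatorname{Re}G(x)$, vanishes on the support. It is negative to the left of the support, and positive in the gap and to the right. The rise across the gap is
$$\frac12\int_{-a}^0(x+a)\sqrt{1+\frac4{|x|(x+a)}}\,dx=\ell(a).$$
After subtraction of $\ell(a)\mathbb 1_{[0,\infty)}$, the potential is therefore minimal on the support. By convexity, every probability measure $\mu$ satisfies
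$$I(\mu)+\frac a2\,m(\mu)\ge I(\rho_a)+\ell(a)\big(\mu[0,\infty)-c(a)\big).\tag{28}$$
Taking $\mu=\rho_{a'}$ shows that $\ell(a)$ is the derivative of $I(\rho_a)$ with respect to $c(a)$. Hence
$$\Phi_0(c(a))=I(\rho_a)=I_p(\rho_a).$$

As $a\to0$, we have $c(a)-\frac12\sim\frac a{2\pi}\log\frac1a$ and $\ell(a)\sim\pi a/2$. This reproduces the singularity in (1). As $a\to\infty$, we have $1-c(a)\sim a^{-2}$ and $\ell(a)\sim a^2/4$. Therefore
$$\Phi_0(c)\sim\tfrac14\log\frac1{1-c}\qquad(c\to1).\tag{29}$$

### B. Proof of Theorem 1(a) and (b)

Almost surely $H^\circ$ is invertible, and $-H^\circ$ has the same law. We may thus assume $c\ge1/2$.

*Reduction to a tail.* Turn $H^\circ$ into an independent copy, one row and column at a time. Every intermediate matrix has the law of $H^\circ$. By interlacing, the index changes by at most one at each step. Therefore
$$(N+1)\operatorname{Prob}(\mathcal N_+=k)\ge\operatorname{Prob}(\mathcal N_+\ge k)\operatorname{Prob}(\mathcal N_+\le k).\tag{30}$$
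It suffices to find the rate of $\operatorname{Prob}(\mathcal N_+\ge k_N)$ for $c=c(a)>1/2$. The case $c=1/2$ then follows from (30), monotonicity and symmetry.

*Lower bound.* Take $a'$ slightly larger than $a$. In either case of the theorem, $\rho_{a'}$ lies inside the corresponding range of Theorem 2. By (L) and (6), the spectrum of $H$ approaches $\rho_{a'}$ on an event of probability at least
$$\exp\big[-N^2\Phi_0(c(a'))-o(N^2)\big].$$
By (22), erasing the diagonal leaves this limit unchanged with conditional probability tending to one. Since $\rho_{a'}(0,\infty)>c$, the index of $H^\circ$ is then at least $k_N$. Let $a'\downarrow a$.

*Upper bound.* Independently of $H^\circ$, we have $\max_i|H_{ii}|\le N^{-1/4}$ with probability tending to one. It is thus enough to bound the probability of the event
$$\#\{j:\lambda_j\ge-N^{-1/4}\}\ge k_N,\qquad \Big|\sum_j\lambda_j\Big|\le N^{3/4}\tag{31}$$
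for the eigenvalues of $H$.

In case (a), Lemma 1 and Wigner's theorem give $\operatorname{Prob}(W_2(L_\lambda,\sigma)>\delta_0)\le e^{-\delta_0^2N^2/C}$. This is negligible when $c_0$ is small in terms of $\delta_0$. In case (b), we similarly discard $\|\lambda\|>L$, for a large $L>\Phi_0(c_1)$ depending only on $c_1$.

The remaining spectra fill a volume $e^{O(N)}$. We need only prove $\mathcal E\ge\Phi_0(c)$ for each sequence of them satisfying (31).

For such a sequence, $\rho[0,\infty)\ge c-\kappa$, and the mean of $\rho$ satisfies $|m|\le2\Gamma/R$. Dilate $\rho$ to variance one and apply (28). Since $S$ is unchanged and $J\ge0$,
$$I_p(\rho)\ge S(\rho)\ge\Phi_0(c)-\frac{a|m|}{2\sqrt v}-\ell(a)\kappa-\frac{m^2}{4v}.$$
In case (a), the three errors sum to at most $c'\Gamma$ once $\delta_0$ and $c_0$ are small. In case (b), we may assume $\mathcal E\le L$, and they sum to at most $\Gamma/10$ once $R$ is large. Lemma 7 gives $\mathcal E\ge\Phi_0(c)$ in both cases. ∎

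### C. Breakdown near $c=1$: proof of Theorem 1(c)

We exhibit a sign matrix with a large and robust index, using the Wocjan–Beth construction of mutually unbiased bases [16]. Fix $c$ with $\Phi_0(c)>\frac12\log2$, which holds near $1$ by (29). Fix an integer $k$ with $1-4/k>c$. Let $q$ be the smallest power of two with $kq^2\ge N$.

Choose $k$ parallel classes of lines in the affine plane $\mathbb F_q^2$. On each line place each row of a Hadamard matrix of order $q$. This gives $kq^2$ vectors in $\mathbb R^{q^2}$, each of squared length $q$. Distinct vectors from the same class are orthogonal, and vectors from different classes have inner product $\pm1$.

Write their Gram matrix as $q\mathbb 1-A$. Then $A$ has eigenvalue $q$ on a subspace of codimension at most $q^2$. Replace its off-diagonal zeros by ones, which adds a matrix bounded below by $-\mathbb 1$. An $N\times N$ principal submatrix is now a sign matrix with zero diagonal. At least $N-q^2\ge(1-4/k)N$ of its eigenvalues are at least $\sqrt{N/k}-1$.

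The signs of the $\xi_{ij}$ reproduce this matrix with probability $2^{-N(N-1)/2}$. The Gaussian part has norm at most $3\sqrt{\tau N}$ with probability tending to one. For $\tau\le1/(10k)$, the eigenvalues just counted therefore stay positive. By (30),
$$\liminf N^{-2}\log\operatorname{Prob}(\mathcal N_+=k_N)\ge-\tfrac12\log2>-\Phi_0(c).\qquad∎$$

## IV. Probability of a gap $[-w,w]$ in the spectrum

We now prove Theorem 3. The function $J$ is strictly convex with minimum at $1$, so the minimizers in (7) tend to $1$ as $w\to0$.

*Lower bound.* Let $v$ be a minimizer. Let $\rho$ be the law of
$$\operatorname{sgn}(s)\sqrt{(v-w^2)s^2+w^2}.$$
It has mean $0$ and variance $v$, and $S(\rho)=-\frac14\log(1-w^2/v)$. Thus $I_p(\rho)=\Psi(w)$. For small $w$, it lies inside the range of Theorem 2(a). The spectra in (L) avoid the gap entirely, and (6) holds pointwise. Together they give the lower bound.

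*Upper bound.* The Gaussian minimizer is the law $\rho^w$ of $\operatorname{sgn}(s)\sqrt{s^2+w^2}$, with $I(\rho^w)=w^2/4$ [3]. Expand the quadratic functional $I$ about it. For every $\mu$ on $[-4,4]\setminus(-w,w)$,
$$I(\mu)\ge\frac{w^2}4-\frac12\iint\log|x-y|\,d(\mu-\rho^w)^{\otimes2}\ge\frac{w^2}4+c_*m(\mu)^2.\tag{32}$$
Here $c_*>0$ is absolute, as one sees by keeping the first term in the Chebyshev expansion of the logarithmic kernel on $[-4,4]$.

As in Section III.B, Lemma 7(a) reduces the proof to showing $I_p(\rho)\ge\Psi(w)$ for bulk measures $\rho$ near $\sigma$ that vanish on $(-w,w)$. Let $m,v$ be the mean and variance of such a measure. Apply (32) after dilating both $\rho$ and the gap by $(v+m^2-w^2)^{-1/2}$, a factor close to one. By (13),
$$S(\rho)\ge-\frac14\log\frac{v+m^2-w^2}v+\frac{c_*}2m^2.$$
Consequently
$$I_p(\rho)\ge\frac12J(v)-\frac14\log\Big(1-\frac{w^2}v\Big)+m^2\Big(\frac14+\frac{c_*}2-\frac1{4(v-w^2)}\Big)\ge\Psi(w),$$
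provided $\delta_0$ and $w$ are small. ∎

Expanding (7) gives
$$\Psi(w)=\frac{w^2}4-\frac{\mathbb Ex^4-3}{16}\,w^4+O(w^6).$$
The first term is the Gaussian answer of [3] in our normalization. The second shows that, unlike the index rate, the gap rate depends on the law of the entries.

## V. Conclusions

For entries of the form (2), the eigenvalues behave to exponential order $N^2$ as a Coulomb gas with one extra term, which depends only on the variance of the spectrum. This holds throughout a neighbourhood of the semicircle, with no regularity assumption on the spectrum. For matrices with zero diagonal, scale invariance removes the extra term from the index problem, and the rate function is exactly universal on an interval around $1/2$. Near $c=1$, structured sign patterns can be cheaper than any configuration of the gas.

We have not determined where universality ends, and we do not claim a large deviation principle on all spectral measures. The interval supplied by the proof may shrink as $\tau\to0$, so pure sign matrices are not covered. Whether $\Phi_0$ is exact for them near $1/2$ is left open.

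## References

[1] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997).

[2] D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006).

[3] S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, *How many eigenvalues of a Gaussian random matrix are positive?*, Phys. Rev. E **83**, 041105 (2011).

[4] A. Cavagna, J. P. Garrahan and I. Giardina, Phys. Rev. B **61**, 3960 (2000).

[5] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).

[6] P. Bourgade, P. Lopatto and O. Zeitouni, *Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices*, arXiv:2312.13335.

[7] C. Bordenave and P. Caputo, Ann. Probab. **42**, 2454 (2014).

[8] A. Guionnet and J. Husson, Ann. Probab. **48**, 1436 (2020).

[9] *Formal large deviation principle for sub-Gaussian Wigner matrices*, arXiv:2612.48245.

[10] L. F. Cugliandolo, J. Kurchan, G. Parisi and F. Ritort, Phys. Rev. Lett. **74**, 1012 (1995).

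[11] K. Johansson, Commun. Math. Phys. **215**, 683 (2001).

[12] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[13] B. Helffer, J. Funct. Anal. **155**, 571 (1998).

[14] Y.-H. Kim and E. Milman, Math. Ann. **354**, 827 (2012); D. Mikulincer and Y. Shenfeld, *On the Lipschitz properties of transportation along heat flows*, arXiv:2201.01382.

[15] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994); S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009).

[16] P. Wocjan and T. Beth, Quantum Inf. Comput. **5**, 93 (2005).
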